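# Private Hierarchical Heavy Hitters Under Continual Observation: The Height Is in the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

A node of a hierarchy is a *hierarchical heavy hitter* (HHH) if its count reaches a threshold $\tau$ after the heavy hitters below it are discounted. Biswas, Cormode, Kanza, Srivastava and Zhou showed that HHH can be released once, under differential privacy, with error logarithmic in the height $h$ and independent of the number of heavy hitters. We determine the error when HHH must be reported after every item of an insertion-only stream of length $n$. For every fixed height, and up to polylogarithmic factors, the optimal error is

$$\min\left\{\frac1\varepsilon\left(\frac n\tau\right)^{\frac12-\frac1{2h}},\ \sqrt{\frac\tau\varepsilon}\right\}.$$

At the worst threshold this is $n^{1/6}$ for height two and $n^{1/5}$ for height three. On bit strings of length $O(\log n)$ the optimal error reaches $n^{1/4-o(1)}$. In the same model, the heavy hitters of every level can be tracked with polylogarithmic error. Discounting therefore makes the problem exponentially harder, and each further level costs a polynomial factor.

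## 1 Introduction

Hierarchical heavy hitters [9] summarise data drawn from a tree, such as addresses grouped by prefix. Working upwards from the leaves, we select a node if its *residual count* reaches $\tau$. This is the number of items below the node that no selected descendant accounts for. A main use is network monitoring, where an operator wants to know at all times which prefixes are responsible for the traffic. The traffic is confidential, so the whole sequence of reports should be differentially private (DP). This is the model of *continual observation* [6, 11].

Biswas et al. [3] began the study of private HHH. Their theme is that the structure of a hierarchy lets one avoid paying for its height or for the number of heavy hitters. They achieve this offline. Their streaming algorithm pays for the height, and they ask whether a gap between the two settings is unavoidable. They also suggest that HHH may be harder than finding *heavy nodes*, whose undiscounted counts reach $\tau$.

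We prove both a gap and a separation under continual observation, and find their size. In a single release, an item that has been assigned to a heavy hitter has no further influence. In a stream, that heavy hitter can lose its status when one of its descendants becomes heavy. The item is then counted higher up again. Thus insertions can simulate deletions, and a taller hierarchy simulates them more cheaply.

### 1.1 Related work

#### *1.1.1 Hierarchies*

Without privacy, the space needed to find HHH in a stream is studied in [9, 17, 23]. With privacy, the offline algorithm of [3] has error $\varepsilon^{-1}\log h\cdot\mathrm{polylog}(1/(\varepsilon\delta))$. Their streaming algorithm uses limited memory and makes one release at the end. Private heavy nodes are studied in [2, 15, 21, 22], also for a single release.

We know of no earlier bounds for HHH under continual observation. Two follow from standard tools. Subtracting noisy node counts gives error $\tilde O(n/(\tau\varepsilon))$. Periodically rerunning the offline algorithm gives $\tilde O(n^{1/3}/\varepsilon^{2/3})$.

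#### *1.1.2 Continual Observation*

The binary tree mechanism [6, 11] tracks a count with polylogarithmic error. One copy per node tracks all counts, and so all heavy nodes, with error $\tilde O(1/\varepsilon)$. Chan et al. [5] track flat heavy hitters in small space.

Polynomial lower bounds are known for maxima of sums [19], for distinct elements with deletions [18], and for some incremental graph problems [1]. Like [18], we embed a reconstruction attack [10] in a stream. Hadamard queries for reconstruction are due to Dwork and Yekhanin [12], and products of two Hadamard masks were recently used for dynamic triangle counting [26]. We also use the observation of [18] that the noise of a tree mechanism can be scaled to the number of times an item's contribution flips.

#### *1.1.3 Private Query Release*

Nikolov, Tang and Ullman [25] and Nikolov and Tang [24] answer online linear queries almost as well as the best offline factorisation. For HHH the queries depend on the algorithm's own outputs, so the main task is to control which queries arise.

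Our second algorithm uses private multiplicative weights [16] with individual charging [8, 20]. It is an online counterpart of the offline relative-error method PREM [14]. From PREM we take the idea of dealing with a constant fraction of the data in each of $O(\log n)$ stages.

### 1.2 Our results

Let $\alpha^\star$ be the least error achievable by an $(\varepsilon,\delta)$-DP algorithm on a given hierarchy (**Definition 2.3.2**). Put $k:=n/\tau$, which bounds the number of exact HHH, and

$$\Psi_h:=\min\left\{\frac{k^{\frac12-\frac1{2h}}}{\varepsilon},\ \sqrt{\frac\tau\varepsilon}\right\}.$$

**Theorem 1.2.1 (Main Theorem)** Let $0<\varepsilon\le1$, $0<\delta\le\varepsilon/50$ and $10/\varepsilon\le\tau\le n$.

1. On every hierarchy with $N$ nodes and height $h\ge1$,
$$\alpha^\star=O\big(h^2\log^2(Nn/\delta)\cdot\Psi_h\big).$$
2. Let $k\ge2^{10}$. On the complete tree of height $h\ge2$ and arity at least $k$, and on the complete binary tree of height $h\ge3\log k$,
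$$\alpha^\star\ge2^{-O(\min\{h,\sqrt{\log k}\})}\cdot\Psi_h .$$

For constant $\varepsilon$ and $\delta=1/\mathrm{poly}(n)$, the theorem gives the following optimal errors, up to polylogarithmic factors.

| Hierarchy | Error when $\tau\ge k$ | Error at the worst $\tau$ |
|---|---|---|
| $n$-ary, height 1 | $1$ | $1$ |
| $n$-ary, height 2 | $k^{1/4}$ | $n^{1/6}$ |
| $n$-ary, height 3 | $k^{1/3}$ | $n^{1/5}$ |
| $n$-ary, fixed height $h$ | $k^{(h-1)/(2h)}$ | $n^{(h-1)/(4h-2)}$ |
| binary, height $\lceil3\log n\rceil$ | $k^{1/2-o(1)}$ | $n^{1/4-o(1)}$ |

On every one of these hierarchies, both offline HHH and continually released heavy nodes have polylogarithmic error. The lower bound uses streams fixed in advance, and holds for algorithms with unlimited time and memory.

The results have two limits. First, for growing $h$ the bounds match only up to a further factor $\mathrm{poly}(h)\cdot2^{O(\sqrt{\log k})}$. Second, we study repeated release without a memory bound, so we do not address the single-release, limited-memory form of the question in [3].

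**Section 2** defines the problem. **Section 3** proves the lower bound. **Sections 4 and 5** give one algorithm for each term of $\Psi_h$.

## 2 Prelims and Problem Statement

### 2.1 General Notation

We write $[n]=\{1,\dots,n\}$, and $\log$ is to base two. The parameters $\varepsilon,\delta,\tau$ always satisfy the conditions of **Theorem 1.2.1**, and $\beta\in(0,1)$ is a failure probability. We set

$$\lambda:=\lfloor\log n\rfloor+1,\qquad\Lambda:=\ln\frac{Nn}{\beta\delta},\qquad\theta:=\frac{2\ln(1/\delta)}\varepsilon\ge1 .$$

The notation $\tilde O$ hides factors polynomial in $h$ and $\Lambda$.

### 2.2 Differential Privacy Definitions

A stream is a sequence $X=(x_1,\dots,x_n)$ in which each entry is an item or the empty symbol $\bot$. Two streams are *neighbours* if one results from the other by replacing one item with $\bot$. An online algorithm produces its $t$-th output after reading $x_1,\dots,x_t$.

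**Definition 2.2.1 (DP Under Continual Observation)** An online algorithm $A$ is $(\varepsilon,\delta)$-DP if, for all neighbours $X,X'$ and all sets $\mathcal O$ of output sequences,

$$\Pr[A(X)\in\mathcal O]\le e^\varepsilon\Pr[A(X')\in\mathcal O]+\delta .$$

For streams that are $r$ such steps apart, the inequality holds with $(r\varepsilon,re^{r\varepsilon}\delta)$ in place of $(\varepsilon,\delta)$. This is *group privacy*.

**Lemma 2.2.2 (Moment Criterion)** Suppose the outputs are a fixed function of a transcript. For neighbours $X,X'$, let $Z$ be the natural logarithm of the ratio of the transcript's likelihoods under $X$ and $X'$. If $\mathbb E_X[e^{\theta Z}]\le1/\delta$ for all ordered pairs of neighbours, then the algorithm is $(\varepsilon,\delta)$-DP.

*Proof.* By Markov's inequality, $\Pr_X[Z>\varepsilon]\le e^{-\theta\varepsilon}/\delta=\delta$. On all other transcripts the ratio is at most $e^\varepsilon$. □

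### 2.3 Hierarchies

A hierarchy $\mathcal H$ is a public rooted tree with $N$ nodes. The root has level $0$, and the largest level is $h$. Items are elements of the set $\mathcal L$ of leaves. We write $\mathcal T_u$ for the subtree rooted at $u$, including $u$.

**Definition 2.3.1 (Residual Count)** For $\mathcal S\subseteq\mathcal H$, let $\mathcal R_{\mathcal S}(u)$ be the set of leaves of $\mathcal T_u$ that lie in no $\mathcal T_v$ with $v\in\mathcal S\cap\mathcal T_u\setminus\{u\}$. The residual count of $u$ at time $t$ is

$$F_{t,\mathcal S}(u):=|\{i\le t:x_i\in\mathcal R_{\mathcal S}(u)\}|.$$

**Definition 2.3.2 (Continual HHH)** A set $\mathcal S$ is *$\alpha$-valid* at time $t$ if

$$F_{t,\mathcal S}(u)\ge\tau-\alpha\ \text{ for all }u\in\mathcal S,\qquad F_{t,\mathcal S}(u)\le\tau+\alpha\ \text{ for all }u\notin\mathcal S.$$

An online algorithm with outputs $\mathcal S_1,\dots,\mathcal S_n$ is *$(\alpha,\beta)$-accurate* if, on every fixed stream, with probability at least $1-\beta$, every $\mathcal S_t$ is $\alpha$-valid at time $t$. We let $\alpha^\star$ be the infimum of the $\alpha\ge1$ for which an $(\varepsilon,\delta)$-DP, $(\alpha,1/10)$-accurate algorithm exists.

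Validity is the coverage condition of [3, Definition 2.3.6]. That definition also asks for estimates of the undiscounted counts. We omit these, since tree mechanisms supply them with error $\tilde O(1/\varepsilon)$.

We abbreviate $F_t:=F_{t,\mathcal S_t}$, and use two simple facts.

- The set of all nodes is always $\tau$-valid, so $\alpha^\star\le\tau$.
- Distinct selected nodes count disjoint sets of items. So if $\alpha\le\tau/2$, an $\alpha$-valid set has at most $2k$ nodes.

## 3 The Lower Bound

### 3.1 Technical Overview

Suppose that a node $u$ has a few secret items below it. Insert $0.6\tau$ items at each of two unused leaves under $u$. Neither leaf may be selected, so $u$ must be, and this hides the secret items from the root. Now insert another $0.6\tau$ items at both leaves. Both must be selected, so $u$ must be dropped, and the secret items count at the root again. We have a switch that costs $O(\tau)$ insertions per use, so we can afford about $k$ uses.

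With $m$ switched children of the root, we can ask $m$ subset-sum queries about $m$ secret bits for about $m^2$ uses. Reconstruction then forces error $\sqrt m\approx k^{1/4}$.

With $d$ nested levels there are $m^d$ secret bits, and we can ask product queries. Changing the factor at level $j$ costs $m^j$ uses. We order the queries like an odometer, so that the expensive levels change rarely. Every level then costs about $m^{d+1}$ uses in total, and the error is about $m^{d/2}\approx k^{d/(2d+2)}$.

### 3.2 Switchboards

**Definition 3.2.1 (Switchboard)** Let $d\ge1$, and let $m\ge2$ be a power of two. A *$(d,m)$-switchboard* in $\mathcal H$ consists of the following.

1. A *control node* $u_{\mathbf i}$ for each string $\mathbf i\in[m]^j$ with $0\le j\le d$. We require that $u_{\mathbf i'}\in\mathcal T_{u_{\mathbf i}}$ exactly when $\mathbf i$ is a prefix of $\mathbf i'$.
2. A *secret leaf* $\ell_{\mathbf i}$ below $u_{\mathbf i}$, for each $\mathbf i\in[m]^d$.
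3. For each control node $u$, a supply of $(2m)^d$ *switches*. A switch is a pair of leaves whose lowest common ancestor is $u$, and each of which has $u$ as its nearest control ancestor.

All these leaves are distinct.

Let $g:=\lceil0.6\tau\rceil$, so that $g\le0.7\tau$. To *load* an unused switch, we insert $g$ items at each of its leaves. To *flush* a loaded switch, we insert $g$ more at each leaf. A control node will never have two loaded switches. A control node other than $u_\emptyset$ is *closed* if it has a loaded switch, and *open* otherwise.

**Lemma 3.2.2 (The Output Is Forced)** Let $\alpha\le\tau/10$. Consider a time at which:

- the secret leaves hold at most $\tau/10$ items in total, and all other items are at switches;
- one switch of $u_\emptyset$ is being loaded and holds $y$ items, and its other switches are unused or flushed;
- every remaining switch is unused, loaded or flushed.

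Then the proper descendants of $u_\emptyset$ in any $\alpha$-valid set are exactly the flushed leaves and the closed nodes. Hence the residual count of $u_\emptyset$ is $y$ plus the number of secret items with no closed ancestor.

*Proof.* We use induction upwards from the leaves. Let $p$ be a proper descendant of $u_\emptyset$.

If $p$ is a flushed leaf, its residual count is $2g>\tau+\alpha$. If $p$ is closed, the items of its loaded switch meet no flushed leaf or control node before reaching $p$. Its residual count is then at least $2g$. In both cases $p$ must be selected.

Otherwise, consider a switch leaf that contributes items to the residual count of $p$. It is not flushed. Its control node is not in $\mathcal T_p$, because that node would be closed, and hence a selected proper descendant of $p$. So the leaf belongs to the one loaded or loading switch of the nearest control node strictly above $p$. Only one leaf of that switch can lie in $\mathcal T_p$. The residual count of $p$ is therefore at most $g+\tau/10\le0.8\tau<\tau-\alpha$, and $p$ is not selected. □

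**Lemma 3.2.3 (Reconstruction)** If $\mathcal H$ contains a $(d,m)$-switchboard and $3(2m)^{d+1}\le k$, then

$$\alpha^\star\ge\frac{2^{-d}}{70}\min\left\{\frac{m^{d/2}}\varepsilon,\sqrt{\frac\tau\varepsilon}\right\}.$$

*Proof.* Take an $(\varepsilon,\delta)$-DP, $(\alpha,1/10)$-accurate algorithm with $\alpha\ge1$. We may assume $\alpha\le\tau/10$, since $\tau\ge\sqrt{\tau/\varepsilon}$.

**The secret.** Let $r:=\lfloor1/\varepsilon\rfloor$ and $M:=\min\{m^d,\lfloor\tau/(10r)\rfloor\}\ge1$. Then

$$r^2M\ge\tfrac1{40}\min\{m^d/\varepsilon^2,\ \tau/\varepsilon\}.\tag1$$

Let $\vec z\in\{0,1\}^{[m]^d}$ be uniformly random on $M$ fixed coordinates and zero elsewhere. The stream begins with a block of $r$ entries for each of these $M$ coordinates. The entries of block $\mathbf i$ equal $\ell_{\mathbf i}$ if $z_{\mathbf i}=1$, and $\bot$ otherwise. The rest of the stream does not depend on $\vec z$.

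**The queries.** Take an $m\times m$ Hadamard matrix. Each row gives two subsets of $[m]$: its $+1$ positions and its $-1$ positions. Let $\mathcal A$ be the list of these $2m$ sets.

Go through all $(A_1,\dots,A_d)\in\mathcal A^d$ in odometer order, with $A_1$ changing fastest. For each tuple, first load and flush switches so that, for all $j\in[d]$, the node $u_{i_1\dots i_j}$ is open exactly when $i_j\in A_j$. Then load a new switch of $u_\emptyset$, and flush it.

The set $A_j$ is assigned $(2m)^{d-j+1}$ times, and each assignment needs at most $m^j$ loads or flushes. So no node runs out of switches, and the number of operations is at most

$$\sum_{j=1}^dm^j(2m)^{d-j+1}+2(2m)^d\le\tfrac32(2m)^{d+1}.$$

Each operation inserts $2g\le1.4\tau$ items. Including the secret blocks, the length is at most $3\tau(2m)^{d+1}\le n$. We pad the stream with $\bot$.

**Reading the answers.** Suppose that all outputs are valid. Fix a tuple and put $v:=r\sum_{\mathbf i\in A_1\times\dots\times A_d}z_{\mathbf i}$. By **Lemma 3.2.2**, the residual count of $u_\emptyset$ is $v+y$ when its new switch holds $y$ items. So $u_\emptyset$ is unselected at $y=1$ and selected at $y=2g$.

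Let $y^\star$ be the first value at which it is selected. Then $v+y^\star\ge\tau-\alpha$ and $v+y^\star-1\le\tau+\alpha$. Hence $\tau-y^\star$ estimates $v$ to within $\alpha+1\le2\alpha$.

**Decoding.** Let $B$ be the $2m\times m$ incidence matrix of $\mathcal A$, and let $J$ be the all-ones matrix. Orthogonality of the Hadamard matrix gives $B^\top B=\frac m2(I+J)$. So $Q:=B^{\otimes d}$ satisfies $Q^\top Q\succeq(m/2)^dI$.

We know each of the $(2m)^d$ entries of $rQ\vec z$ to within $2\alpha$. The least-squares estimate $\hat z$ therefore satisfies

$$\|\hat z-\vec z\|_2^2\le\frac{(2m)^d\cdot4\alpha^2}{r^2(m/2)^d}=\frac{4^{d+1}\alpha^2}{r^2}.$$

Rounding $\hat z$ gives guesses for the bits, of which at most $4^{d+2}\alpha^2/r^2$ are wrong. If some $y^\star$ is undefined, we guess arbitrarily. Allowing for invalid outputs, the expected number of wrong guesses among the $M$ random bits is at most $M/10+4^{d+2}\alpha^2/r^2$.

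**Privacy.** By group privacy, the guesses are $(1,e/50)$-DP with respect to changing one bit. Fix all bits but one, and let $p_0,p_1$ be the probabilities of a wrong guess when that bit is $0$ or $1$. Then

$$1-p_1\le ep_0+e/50,\qquad1-p_0\le ep_1+e/50 .$$

Adding these gives $(p_0+p_1)/2\ge(1-e/50)/(1+e)>1/4$. So $M/4\le M/10+4^{d+2}\alpha^2/r^2$. Together with (1), this proves the lemma. □

### 3.3 The Full Proof Of The Lower Bound

**Theorem 3.3.1 (Lower Bound)** Let $\mathcal H$ be either hierarchy in part 2 of **Theorem 1.2.1**. For every integer $j$ with $2\le j\le h$ and $3\cdot4^j\le k$,

$$\alpha^\star\ge4^{-j}\,\Psi_j/32 .$$

*Proof.* Let $d:=j-1$, and let $m\ge2$ be the largest power of two with $3(2m)^j\le k$. Then $m>\frac14(k/3)^{1/j}$, so

$$m^{d/2}\ge2^{-d}k^{\frac12-\frac1{2j}}/\sqrt3 .$$

The claim follows from **Lemma 3.2.3** once we find a $(d,m)$-switchboard.

*Arity at least $k$.* Use the root as $u_\emptyset$, and $m$ children of each control node as the next control nodes. Take each secret leaf and each switch leaf from the subtree of a separate non-control child of its control node. No node needs more than $m+2(2m)^d\le k$ children.

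*The binary tree.* Name nodes by bit strings, and use the root as $u_\emptyset$. For a control node $u$, put the next $m$ control nodes $\log m$ levels below $u00$. At the last level, put the secret leaf below $u00$ instead. Each switch of $u$ pairs a leaf below $u01$ with a leaf below $u10$. The height needed is

$$d(\log m+2)+2+d\log(2m)\le3j\log(2m)\le3\log k.\qquad\square$$

Part 2 of **Theorem 1.2.1** follows by taking $j=\min\{h,\lceil\sqrt{\log k}\rceil\}$. This choice has $3\cdot4^j\le k$ when $k\ge2^{10}$. If $j<h$, then $\Psi_j\ge k^{-1/(2j)}\Psi_h\ge2^{-\sqrt{\log k}/2}\,\Psi_h$.

> **Remark:** The attack also works for the traditional growing threshold $\phi t$. Put $\tau=\phi n$ and run it in the last $n/100$ steps, where the threshold lies in $[0.99\tau,\tau]$. The inequalities of **Lemma 3.2.2** still hold, and each answer is read against the current threshold. The only loss is a factor of $100$ in $k=1/\phi$.

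## 4 Continual HHH With Few Heavy Hitters

### 4.1 Two Attempts

One approach tracks every undiscounted count and obtains residual counts by subtraction. A residual count may involve about $k$ noisy terms. Even with independent errors, we can only hope for error $\sqrt k$.

Another approach tracks each residual count directly. As **Section 3** shows, one item can enter and leave such a count about $k$ times. This again suggests noise $\sqrt k$.

We combine the two. A subtree with few selected nodes has changed rarely, so its contribution is cheap to track directly. A subtree with many selected nodes needs its own noisy term, but there are few such subtrees. The meaning of "many" will change by a factor of about $k^{1/h}$ per level.

Two obstacles remain. Noise must not cause extra changes to the output. Also, the set of terms that we add depends on the noise in those terms.

### 4.2 Our Approach

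Let $\mathcal S_0:=\emptyset$ and $s_t(u):=|\mathcal S_t\cap\mathcal T_u|$. Let $\mathcal C_t(u)$ be the set of leaves that lie in $\mathcal T_v$ for some $v\in\mathcal S_t\cap\mathcal T_u$.

**Definition 4.2.1 (Retention)** A node $u$ is *retained* at time $t$ if $u\in\mathcal S_{t-1}$ and $s_t(c)=s_{t-1}(c)$ for every child $c$ of $u$.

**Lemma 4.2.2 (Monotonicity)** Let $\mathcal S_1,\dots,\mathcal S_n$ be any sequence in which retained nodes are always selected. Then for all $t$ and $u$:

1. $s_t(u)\ge s_{t-1}(u)$.
2. If $s_t(u)=s_{t-1}(u)$, then $\mathcal C_t(u)\subseteq\mathcal C_{t-1}(u)$.
3. If $u$ is retained at time $t$, then $F_t(u)\ge F_{t-1}(u)$.

*Proof.* We prove the first two claims by induction from the leaves.

For the first, if $s(c)$ grows for some child $c$, this makes up for a possible loss of $u$. If it grows for no child, then $u$ cannot be lost.

The second is immediate if $u\in\mathcal S_{t-1}$. Otherwise,

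$$s_{t-1}(u)=\sum_cs_{t-1}(c)\le\sum_cs_t(c)\le s_t(u).$$

Equality forces $u\notin\mathcal S_t$ and $s_t(c)=s_{t-1}(c)$ for every child. We then apply the claim to the children.

For the third, applying the second to the children gives $\mathcal R_{\mathcal S_t}(u)\supseteq\mathcal R_{\mathcal S_{t-1}}(u)$. □

Let $b:=(2k)^{1/h}$. A non-root node $c$ at level $j$ is *busy* at time $t$ if $s_t(c)>b^{h-j}$, and *quiet* otherwise. Leaves are always quiet.

For a leaf $u$, put $G_t(u):=F_t(u)$ and $w(u):=1$. For an internal node $u$ at level $j$, put

$$G_t(u):=\sum_{c\text{ quiet},\ c\notin\mathcal S_t}F_t(c),\qquad w(u):=b^{h-j-1}.$$

Sums over $c$ always range over the children of $u$. In both cases,

$$F_t(u)=G_t(u)+\sum_{c\text{ busy},\ c\notin\mathcal S_t}F_t(c).\tag2$$

We track each $G_t(u)$ with a Gaussian tree mechanism. A *dyadic interval* is an interval $(i2^a,(i+1)2^a]\subseteq(0,n]$. Each time lies in at most $\lambda$ of them. The binary expansion of $t$ partitions $(0,t]$ into a set $\mathcal D(t)$ of at most $\lambda$ of them.

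**Algorithm 1: Continual HHH With Retention**

1. Set $\sigma^2:=20(h+1)\lambda\ln(1/\delta)/\varepsilon^2$.
2. For each node $u$ and dyadic interval $I$, independently draw $Y_{u,I}\sim\mathcal N(0,\sigma^2w(u))$. Write $\xi_t(u):=\sum_{I\in\mathcal D(t)}Y_{u,I}$.
3. At each time $t$, visit the nodes with children before parents. At node $u$:
   - Compute $\tilde F_t(u):=G_t(u)+\xi_t(u)+\sum_{c\text{ busy},\,c\notin\mathcal S_t}\tilde F_t(c)$.
   - Put $u$ in $\mathcal S_t$ if $u$ is retained or $\tilde F_t(u)\ge\tau$.
4. After visiting the root, output $\mathcal S_t$.

### 4.3 Privacy And Coverage

**Theorem 4.3.1 (Privacy)** **Algorithm 1** is $(\varepsilon,\delta)$-DP.

*Proof.* When $u$ is visited at time $t$, append to a transcript the values $G_t(u)-G_{t'}(u)+Y_{u,I}$ for all dyadic $I=(t',t]$. Here $G_0=0$. Summing transcript entries over $\mathcal D(t)$ gives $G_t(u)+\xi_t(u)$, so the outputs are a function of the transcript. The selections that define each entry are determined by earlier entries.

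Fix a transcript, and hence sets $\mathcal S_t$ to which **Lemma 4.2.2** applies. Let two neighbours differ by the item $x'$ at time $t_0$. Their values of $G_t(u)$ differ by some $\iota_t(u)\in\{0,1\}$, which is zero unless $x'\in\mathcal T_u$.

For $u=x'$, the sequence $\iota_t(u)$ changes once. For a proper ancestor $u$, let $c$ be its child with $x'\in\mathcal T_c$. Then

$$\iota_t(u)=1\iff t\ge t_0,\quad c\text{ is quiet at time }t,\quad\text{and }x'\notin\mathcal C_t(c).$$

By **Lemma 4.2.2**, this can fall from $1$ to $0$ at time $t$ only if $s_{t-1}(c)\le w(u)$ and $s_t(c)>s_{t-1}(c)$. Since $s_t(c)$ is a nondecreasing integer, that happens at most $w(u)+1$ times. So $\iota_t(u)$ changes at most $2w(u)+3\le5w(u)$ times.

The two means of the entry for $(u,I)$ differ by at most $1$, and they differ only if $I$ contains a change. Let $a_{u,I}$ be the squared difference of the means divided by the variance. For every transcript,

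$$\sum_{u,I}a_{u,I}\le\frac{5(h+1)\lambda}{\sigma^2}=\frac{\varepsilon^2}{4\ln(1/\delta)}.$$

We finish by adaptive Gaussian composition, as in [13]. Given the past, an entry contributes a $\mathcal N(a_{u,I}/2,a_{u,I})$ variable to $Z$. Hence $\exp\big(\theta Z-\frac{\theta+\theta^2}2\sum a_{u,I}\big)$ has mean one. As $\theta\ge1$,

$$\mathbb E[e^{\theta Z}]\le\exp\left(\frac{\theta^2\varepsilon^2}{4\ln(1/\delta)}\right)=\frac1\delta .$$

Now apply **Lemma 2.2.2**. □

**Theorem 4.3.2 (Coverage)** Put $V:=\lambda\sigma^2hb^{h-1}$, $\eta:=\sqrt{2V\ln(2Nn/\beta)}$ and

$$\alpha:=(h+1)\eta=O\big(h^2\Lambda^2k^{\frac12-\frac1{2h}}/\varepsilon\big).$$

If $\alpha\le\tau/4$, then **Algorithm 1** is $(\alpha,\beta)$-accurate.

*Proof.* Fix the stream. We analyse a *guarded* process that uses the same noise. It differs only in how it treats a node that is not retained:

- if $F_t(u)>\tau+\alpha$, it selects $u$;
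- if $F_t(u)<\tau-\alpha$, it rejects $u$;
- otherwise it follows the test $\tilde F_t(u)\ge\tau$.

We show that, with probability $1-\beta$, the guard never overrules the test. On that event the two processes have the same outputs. All quantities below refer to the guarded process.

That process has two properties for every value of the noise. First, its outputs are $\alpha$-valid. For retained nodes this follows by induction on $t$ from part 3 of **Lemma 4.2.2**. Second, $\mathcal S_t\cap\mathcal T_c$ depends only on the noise at nodes of $\mathcal T_c$.

**Decomposing the error.** Fix $t$. Call $u$ *light* if $F_t(u)<\tau-\alpha$. Call it *borderline* if it is neither light nor selected. A light node is unselected, and all its unselected children are light. Define recursively

$$\mathcal B(u):=\{u\}\cup\bigcup_{c\text{ busy and light}}\mathcal B(c).$$

Let $e(u):=\tilde F_t(u)-F_t(u)$. Subtracting (2) from the definition of $\tilde F_t$, and expanding at the light nodes, gives

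$$e(u)=\sum_{v\in\mathcal B(u)}\xi_t(v)+\sum_{c\text{ busy and borderline}}e(c).\tag3$$

**The first sum has no selection bias.** Fix a connected set $\mathcal B\subseteq\mathcal T_u$ containing $u$. We claim that the event $\mathcal B(u)=\mathcal B$ is independent of all the noise at nodes of $\mathcal B$.

Let $\partial$ be the set of nodes outside $\mathcal B$ whose parent is in $\mathcal B$. Put $\mathcal S^\partial:=\mathcal S_t\cap\bigcup_{c\in\partial}\mathcal T_c$. This set depends only on noise outside $\mathcal B$. Consider the following condition.

> $(\ast)$ When "busy" and "light" are evaluated with $\mathcal S^\partial$ in place of $\mathcal S_t$, every node of $\mathcal B\setminus\{u\}$ is both busy and light, and no node of $\partial$ is both.

Suppose $\mathcal B(u)=\mathcal B$. Then no node of $\mathcal B\setminus\{u\}$ is selected. So $\mathcal S_t$ and $\mathcal S^\partial$ agree strictly below $u$, and $(\ast)$ holds.

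Conversely, assume $(\ast)$ and go upwards through $\mathcal B\setminus\{u\}$. By induction, each node has the same selected proper descendants in $\mathcal S_t$ as in $\mathcal S^\partial$. So it is truly light, and hence unselected. Again the two sets agree strictly below $u$, and $(\ast)$ gives $\mathcal B(u)=\mathcal B$.

The event is therefore determined by $\mathcal S^\partial$, which proves the claim.

**The first sum is small.** Validity gives $|\mathcal S_t|\le2k=b^h$. So level $j$ has at most $b^j$ busy nodes. Busy nodes are internal and lie at levels $1,\dots,h-1$. Therefore

$$\sum_{v\in\mathcal B(u)}w(v)\le b^{h-1}+\sum_{j=1}^{h-1}b^j\cdot b^{h-j-1}=hb^{h-1}.$$

By the claim, conditioned on $\mathcal B(u)$, the first sum in (3) is a centred Gaussian with variance at most $V$. By a union bound, with probability $1-\beta$ its absolute value is at most $\eta$ for all $u$ and $t$. Assume this from now on.

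**The guard is idle.** Since $2(\tau-\alpha)>\tau+\alpha$, a node with $F_t(u)\le\tau+\alpha$ has at most one borderline child. This applies in particular to every borderline node. Following (3) down a chain of borderline nodes, we get $|e(c)|\le h\eta$ for every non-root borderline node $c$.

Now let $u$ be any node, with $q$ borderline children. If $q\le1$, then $|e(u)|\le(h+1)\eta=\alpha$, so the test agrees with the guard. If $q\ge2$, then $F_t(u)\ge q(\tau-\alpha)>\tau+\alpha$ and $|e(u)|\le q\alpha$. Hence

$$\tilde F_t(u)\ge q(\tau-2\alpha)\ge\tau,$$

and again the test agrees with the guard. □

## 5 Continual HHH With Small Thresholds

### 5.1 Technical Overview

We now obtain error $\tilde O(\sqrt{\tau/\varepsilon})$, however many heavy hitters there are. View the stream as the subset $D:=\{(x_i,i):x_i\ne\bot\}$ of $\mathcal U:=\mathcal L\times[n]$. Write $f(A):=|A\cap D|$. Then

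$$F_t(u)=f\big(\mathcal R_{\mathcal S_t}(u)\times[t]\big).$$

This is a counting query determined by earlier decisions. It is enough to answer it with relative error $O(\zeta)$ and additive error $\tilde O(1/(\zeta\varepsilon))$, and then to balance $\zeta$ against $\tau$.

We keep public weights on $\mathcal U$ and correct them whenever they answer a query badly. A point loses privacy only through the corrections that involve it. An average data point is involved in $\tilde O(\zeta^{-2})$ corrections, but some points may be involved in many more. We move those points to a new *tier* with fresh weights. Each tier passes on at most half of its data points, so $\lambda$ tiers suffice.

**Algorithm 2: Continual HHH With Tiered Weights**

**Parameters:** $\zeta\in(0,1/2]$, and

$$L:=\left\lceil\frac{4\Lambda}{\zeta^2}\right\rceil,\qquad\varepsilon_0:=\frac{\varepsilon}{16\sqrt{\lambda L\ln(1/\delta)}},\qquad\gamma:=\frac{\ln(Nn\lambda L/\beta)}{\varepsilon_0}.$$

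Every point of $\mathcal U$ starts in tier $1$, with weight $1/|\mathcal U|$ and charge $0$. At each time $t$, visit the nodes with children before parents. Put $u$ in $\mathcal S_t$ if $\mathsf{Answer}(\mathcal R_{\mathcal S_t}(u)\times[t])\ge\tau$.

$\mathsf{Answer}(A)$ runs the following loop for $i=1,\dots,\lambda$ in turn, and returns $\sum_ia_i$.

1. Let $A_i$ be the points of $A$ currently in tier $i$, and let $W$ be their total weight. If $A_i$ is empty, set $a_i:=0$ and exit the loop.
2. **Test.** Draw $y:=f(A_i)+\mathsf{Lap}(1/\varepsilon_0)$. If $|y-W|\le2\zeta W+\gamma$, set $a_i:=W$ and exit the loop.
3. **Update.** Multiply the weight of each point of $A_i$ by $e^{\zeta\,\mathrm{sign}(y-W)}$, and add $1$ to its charge.
4. Move each point of charge $L$ to tier $i+1$, with weight $1/|\mathcal U|$ and charge $0$. Return to step 1.

No point enters tier $i$ during the loop for tier $i$, and each update charges all of $A_i$. So a loop makes at most $L$ tests, and the algorithm makes at most $Nn\lambda L$ tests in all.

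### 5.2 Privacy And Coverage

The privacy argument is an instance of the target-charging principle of Cohen and Lyu [8]. We give a direct proof.

**Theorem 5.2.1 (Privacy)** **Algorithm 2** is $(\varepsilon,\delta)$-DP.

*Proof.* Let the transcript list the outcome of each test: exit, upward update or downward update. It determines all weights, tiers and outputs. For neighbouring streams, the sets $D$ differ in one point. Tests that do not involve this point contribute nothing to $Z$. Among the tests that do, at most $\lambda L$ lead to an update.

Condition on the past, and consider a test that involves the point. Let $Z_1$ be its contribution to $Z$, so that $|Z_1|\le\varepsilon_0$. Let $U$ indicate an update. Let $p$ and $p'$ be the probabilities of an update under $X$ and $X'$. Then $|p-p'|\le2\varepsilon_0p$.

On exit, $Z_1$ takes the value $z_0=\ln\frac{1-p}{1-p'}$. Since $|z|\le2|1-e^{-z}|$ for $|z|\le1$,

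$$(1-p)|z_0|\le2|p-p'|\le4\varepsilon_0p .$$

Hence $\mathbb E[Z_1^2]\le5\varepsilon_0^2p$. Next, $e^z\le1+z+z^2$ for $|z|\le1$. Together with $\mathbb E[e^{-Z_1}]=1$, this gives $\mathbb E[Z_1]\le\mathbb E[Z_1^2]$.

Put $\nu:=60\theta^2\varepsilon_0^2$. Our parameters give $\nu\le\ln(1/\delta)/(\lambda L)\le1$, and so $\theta\varepsilon_0\le1$. Thus $\mathbb E[e^{\theta Z_1}]\le1+10\theta^2\varepsilon_0^2p$, and

$$\mathbb E[e^{\theta Z_1-\nu U}]=\mathbb E[e^{\theta Z_1}]-(1-e^{-\nu})\,\mathbb E[e^{\theta Z_1}U]\le1+10\theta^2\varepsilon_0^2p-\frac\nu2\cdot\frac pe\le1.$$

Applying this to the tests in order gives $\mathbb E[e^{\theta Z}]\le e^{\nu\lambda L}\le1/\delta$. Now apply **Lemma 2.2.2**. □

**Theorem 5.2.2 (Coverage)** **Algorithm 2** is $(2\zeta\tau+2\lambda\gamma,\ \beta)$-accurate.

*Proof.* With probability $1-\beta$, every Laplace sample is at most $\gamma$ in absolute value. Assume this, and write $f=f(A_i)$. At an exit,

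$$|f-W|\le2\zeta W+2\gamma.\tag4$$

At an update, $f-W$ has the same sign as $y-W$, and $|f-W|>2\zeta W$. In particular, $f\le W+|f-W|\le|f-W|/\zeta$.

**No data point leaves the last tier.** Let $n_i$ be the number of points of $D$ that ever enter tier $i$. Fix $i\le\lambda$ with $n_i\ge1$. Let $\omega(x)$ be the weight of $x$ in tier $i$. We take it to be $1/|\mathcal U|$ before $x$ enters the tier, and freeze it when $x$ leaves. Define

$$\Phi:=\sum_{x\in\mathcal U}\omega(x)-\sum_{x\in D}\ln\big(|\mathcal U|\,\omega(x)\big).$$

Initially $\Phi=1$. Since $\omega-\ln\omega\ge1$, we always have $\Phi\ge n_i(1-\ln|\mathcal U|)$. So $\Phi$ falls by at most $n_i\Lambda$ in total.

An update in tier $i$ changes $\Phi$ by

$$(e^{\pm\zeta}-1)W\mp\zeta f\ \le\ \zeta^2W-\zeta|f-W|\ \le\ -\frac\zeta2|f-W|\ \le\ -\frac{\zeta^2}2f .$$

The same update adds $f$ to the total charge of the data points. Hence $Ln_{i+1}\le2n_i\Lambda/\zeta^2$, which gives $n_{i+1}\le n_i/2$. As $n_1\le n<2^\lambda$, we have $n_{\lambda+1}=0$.

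**The answers are accurate.** In a call to $\mathsf{Answer}(A)$, the sets $A_i$ at their exits are disjoint. They contain every point of $A$ outside tier $\lambda+1$, and so all of $A\cap D$. Summing (4), the returned value $a$ satisfies

$$|f(A)-a|\le2\zeta a+2\lambda\gamma .$$

If $a\ge\tau$, then $f(A)\ge(1-2\zeta)\tau-2\lambda\gamma$. If $a<\tau$, then $f(A)\le(1+2\zeta)\tau+2\lambda\gamma$. □

> **Remark:** This analysis uses only that each residual count is a counting query fixed by earlier decisions. It therefore applies also to multi-dimensional hierarchies [7], with $N$ the number of lattice nodes.

### 5.3 The Full Proof Of The Upper Bound

*Proof of part 1 of **Theorem 1.2.1**.* Take $\beta=1/10$, and let $\alpha$ be as in **Theorem 4.3.2**. If $\alpha\le\tau/4$, then **Algorithm 1** achieves error $\alpha$. Otherwise $\alpha^\star\le\tau<4\alpha$. In either case,

$$\alpha^\star=O\big(h^2\Lambda^2k^{\frac12-\frac1{2h}}/\varepsilon\big).$$

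Next let $\zeta:=\Lambda^{7/4}/\sqrt{\varepsilon\tau}$. If $\zeta>1/2$, then $\alpha^\star\le\tau<2\zeta\tau$. Otherwise we run **Algorithm 2**. Here $L=O(n)$, so $\lambda\gamma=O(\Lambda^{7/2}/(\zeta\varepsilon))=O(\zeta\tau)$. In either case,

$$\alpha^\star=O(\zeta\tau)=O\big(\Lambda^{7/4}\sqrt{\tau/\varepsilon}\big).$$

The smaller of the two bounds is $O(h^2\Lambda^2\Psi_h)$. □
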